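# An Envelope Principle for Data-driven Speed-Limit Control of Uncertain Highways

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what one open-loop schedule of speed limits can achieve when it must keep $N$ sampled traffic scenarios free of congestion. We use the cell transmission model of Li, Fooladivanda and Martínez, first without ramps, on a fixed road divided into $n$ segments of comparable length. Under any such schedule, a scenario spliced from the samples exceeds their densities and flows by only $O(n^{-1/2})$ vehicles per cut. If the samples are Lipschitz multiples of a common positive scenario, the schedule also serves their pointwise maximum up to a factor $1+O(n^{-1/2})$. These results hold for every set of speed limits, and the order $n^{-1/2}$ is sharp. For an interval of speed limits, we deduce that the worst-case loss of admissible demand from sharing a schedule is exactly a factor $N$. For Lipschitz samples, we obtain a mesh-independent sample size for a guarantee of approximate feasibility that remains valid after optimization. With an interval of limits, an uncongested start and a step-size condition in addition, at most two simulations give a nearly feasible and nearly optimal schedule or prove infeasibility. We extend the splicing bound to bounded time-varying ramp fractions, and the envelope bound to random ramp fractions that are constant in time.

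## I. Introduction

Highway operators choose speed limits before they know the demand, and recorded traffic offers a way to prepare for several demands at once. Li, Fooladivanda and Martínez [1] combine the *Cell Transmission Model* (CTM) [2] with Wasserstein *Distributionally Robust Optimization* [3] for this purpose. They propagate $N$ samples under one schedule of speed limits, require densities to stay below a speed-dependent critical value, and maximize a certificate of throughput. The result is a nonconvex mixed-integer program.

For a single scenario and continuous limits, freeway control is convex: one optimizes the flows and recovers each speed as a flow divided by a density [4], [5]. Schmitt and Lygeros [6] reduce a robust version, posed over feedback policies, to one worst-case realization. A finite data set usually has no worst element, because different samples peak at different times. Speeds recovered from different samples also disagree. Other recent designs therefore keep several scenarios inside the optimization [7], [8].

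There is a simple conservative alternative, which is to design for the pointwise maximum of the samples. We call this the *envelope*. It can carry $N$ times as many vehicles as any sample, so one would expect the $nT$ speed limits in a $T$-slot schedule to allow something better. Lower limits do smooth a peak of demand, as observed in [6]. This leads to our question: *How much can a common schedule gain from the fact that the samples peak at different times?*

We show that the gain is bounded by the numerical diffusion of the CTM, however irregular the schedule is.

*Statement of Contributions.* Items 1)–5) concern a highway without ramps.

1) We bound the mixing of vehicles in each segment and time slot using the jam densities alone. A splicing principle for arbitrary samples follows from the same representation (Section III).
2) For Lipschitz samples, the feasible set lies between the feasible sets of two single scenarios: the envelope, and the envelope divided by an explicit factor $1+\eta$. Finite sets of speed limits are covered (Section III).
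3) For such samples, we give an out-of-sample guarantee, with a slack, for all feasible schedules simultaneously (Section III).
4) For an interval of limits, the worst-case price of a common schedule is exactly $N$. The errors in the splicing and envelope principles have the optimal order (Section IV).
5) For Lipschitz samples, an interval of limits, an uncongested start and a small time step, it is nearly optimal to simulate the envelope and post the simulated speeds (Section V).
6) We extend the two principles to random ramp fractions, under the conditions of Section VI.

Several ingredients come from earlier work. It is classical that the ratio of two solutions of a smooth continuity equation is constant along trajectories, and that cumulative counts label vehicles [9]. Delarue and Lagoutière [10] analyzed the upwind scheme by backward random walks and martingales. Their order-$1/2$ estimates need Lipschitz velocities, and the extensions [11], [12] need one-sided Lipschitz or Sobolev velocities. An optimized schedule need not satisfy any such bound uniformly in the mesh. We replace these conditions by the congestion constraint itself. Dual walks in time-dependent one-dimensional media are used in [13], and the decay of vehicle mixing under mesh refinement is studied in [14]. The coalescing coupling in our proof is standard.

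*Notation:* We write $z_+=\max\{z,0\}$. Inequalities, sums and maxima of scenarios are componentwise. The symbols $\Pr$ and $\mathbb E$ refer to an auxiliary random walk, and $\mathbb P$ refers to the data.

## II. Problem Formulation

We first recall the traffic model of [1], leaving ramps to Section VI, and then state the control problem.

### A. Highway Traffic Model

Let $\mathcal E=\{1,\dots,n\}$ index the segments, and let $\mathcal T=\{0,\dots,T-1\}$ index time slots of length $\delta$. Segment $e$ has length $\mathrm{len}_e$, jam density $\bar\rho_e$, capacity $\bar f_e$ and backward wave speed $w_e$, all positive. A *schedule* $u$ selects limits $u_e(t)$ from a set $\Gamma\subseteq[0,\gamma]$, which may be finite. With $h_e=\delta/\mathrm{len}_e$, we assume the stability condition $h_e\max\{\gamma,w_e\}\le1$.

A *scenario* $\varpi=(\omega,\rho(0))\ge0$ consists of a mainstream demand and initial densities. The flows are $f_0=\omega$ and $f_e=u_e\rho_e$, and

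$$\rho_e(t+1)=\rho_e(t)+h_e\big(f_{e-1}(t)-f_e(t)\big).\tag{1}$$

Let $s_e=w_e(\bar\rho_e-\rho_e)$ be the supply, and let $\rho^c_e(v)=w_e\bar\rho_e/(w_e+v)$ be the critical density at limit $v$. We say that $u$ *serves* $\varpi$ if, for all $e\in\mathcal E$ and $t\in\mathcal T$,

$$\rho_e(t)\le\rho_e^c(u_e(t)),\qquad f_{e-1}(t)\le\min\{\bar f_e,s_e(t)\}.\tag{2}$$

The first inequality is equivalent to $f_e(t)\le s_e(t)$. We measure violations by

$$\Lambda_{e,t}(u,\varpi)=\max\left\{\frac{\rho_e(t)}{\rho^c_e(u_e(t))},\ \frac{f_{e-1}(t)}{\bar f_e},\ \frac{f_{e-1}(t)+w_e\rho_e(t)}{w_e\bar\rho_e}\right\}$$

and $\Lambda=\max_{e,t}\Lambda_{e,t}$. Thus the set of schedules that serve $\varpi$ is $\mathcal U(\varpi)=\{u\mid\Lambda(u,\varpi)\le1\}$. For fixed $u$, each of the three ratios is a linear function of $\varpi$ with nonnegative coefficients. Hence $\Lambda(u,\cdot)$ is monotone, positively homogeneous and subadditive.

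### B. The Data-driven Control Problem

Given samples $\varpi^{(l)}$, $l\in\mathcal L=\{1,\dots,N\}$, we consider

$$\max_u\ J(u)\qquad\text{s.t.}\quad u\in\mathcal U_N:=\bigcap_{l\in\mathcal L}\mathcal U(\varpi^{(l)}).\tag{P}$$

Here $J$ is the certificate of [1]. It is the smallest expected value of $H=\frac1T\sum_{e,t}u_e(t)\rho_e(t)$ over distributions on $\{0\le\rho\le\rho^c(u)\}$ within Wasserstein distance $\epsilon$, in the 1-norm, of the empirical distribution of the sample trajectories. In [1], the first inequality of (2) enters through this support. We impose (2) on every sample directly, including at the entrance.

Let $\hat H(u)$ be the sample mean of $H$. For $u\in\mathcal U_N$ the empirical distribution is admissible, and $H$ is $(\gamma/T)$-Lipschitz. Therefore

$$\hat H(u)-\epsilon\gamma/T\le J(u)\le\hat H(u).\tag{3}$$

Our bounds use the storage of the segments, in vehicles:

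$$b_e=\mathrm{len}_e\bar\rho_e,\qquad b=\max_eb_e,\qquad\sigma=\Big(\sum_eb_e^2\Big)^{1/2},\qquad\Delta=\sqrt2\,\sigma+b.$$

**Remark II.1 (Mesh refinement).** Suppose that the road and the physical horizon are fixed, and that $\mathrm{len}_e=O(1/n)$. The total storage $\sum_eb_e$ is then constant, while $\sigma$ and $\Delta$ are $O(n^{-1/2})$. The rates in the abstract refer to this regime.

## III. Reduction to a Single Scenario

We proceed in five steps. The first two bound the mixing of vehicles, the next two give the splicing and envelope principles, and the last gives an out-of-sample guarantee. All proofs are in the Appendix.

**Step 1: (Random-Walk Representation)** Let $x_e=\mathrm{len}_e\rho_e$, $p_e=h_eu_e$ and $q_e=\delta f_e=p_ex_e$. We order the vehicles of a scenario from front to back in *packets*

$$a_{1-e}=x_e(0)\quad(e\in\mathcal E),\qquad a_{t+1}=\delta\omega(t)\quad(t\in\mathcal T).$$

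Set $A(j)=\sum_{i\le j}a_i$, with $A(-n)=0$. The cumulative counts are

$$C_0(t)=A(t),\qquad C_e(t)=A(-e)+\sum_{t'<t}q_e(t').$$

They satisfy $C_{e-1}-C_e=x_e$ and

$$C_e(t+1)=(1-p_e(t))\,C_e(t)+p_e(t)\,C_{e-1}(t).\tag{4}$$

Consider a walk that moves from a site $(e,t)$ with $e,t\ge1$ to $(e-1,t-1)$ with probability $p_e(t-1)$, and to $(e,t-1)$ otherwise. It stops at the first site $(e',t')$ with $e'=0$ or $t'=0$. Put $Z_{e,t}=t'-e'$. The law of $Z_{e,t}$ depends only on the schedule.

**Lemma III.1 (Variance of the counts).** For $0\le e\le n$ and $0\le t\le T$, we have $C_e(t)=\mathbb E\,A(Z_{e,t})$. If

$$x_i(t')\le b_i\qquad\text{for all }i\in\mathcal E,\ t'\in\mathcal T,\tag{5}$$

then $\operatorname{Var}A(Z_{e,t})\le\sigma^2$.

Condition (5) holds whenever $u$ serves the scenario.

**Step 2: (Locality of Vehicles)** By Lemma III.1,

$$x_e(t)=\sum_ja_jW_{e,t}(j),\qquad W_{e,t}(j):=\Pr(Z_{e-1,t}\ge j)-\Pr(Z_{e,t}\ge j).$$

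Thus $W_{e,t}(j)\ge0$ is the fraction of packet $j$ in segment $e$ at time $t$. Give packet $j$ the *label* $y_j=A(j)-a_j/2$. The next lemma is our main estimate.

**Lemma III.2 (Locality).** Let (5) hold. For all $e\in\mathcal E$, $t\in\mathcal T$ and $m\in\{C_e(t),C_{e-1}(t)\}$,

$$\sum_ja_jW_{e,t}(j)\,|y_j-m|\le\Delta\,x_e(t).$$

The vehicles in a segment therefore have labels within mean distance $\Delta$ of one value. This holds on every horizon, and even in an almost empty segment.

**Step 3: (Splicing of Samples)** Choose integers $-n=j_0<j_1<\dots<j_{K+1}=T$ and indices $l_1,\dots,l_{K+1}\in\mathcal L$. The scenario with $a_j=a_j^{(l_k)}$ for $j_{k-1}<j\le j_k$ is a *splice with $K$ cuts*.

**Theorem III.1 (Splicing principle).** Let the samples be arbitrary, and let $u\in\mathcal U_N$. Under $u$, every splice with $K$ cuts satisfies

$$\sum_{e\in\mathcal E}\Big(x_e(t)-\max_lx^{(l)}_e(t)\Big)_+\le K(2\sigma+b)\qquad\text{for every }t\in\mathcal T,$$

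$$\sum_{t\in\mathcal T}\Big(q_e(t)-\max_lq^{(l)}_e(t)\Big)_+\le K(2\sigma+b)\qquad\text{for every }e\in\mathcal E.$$

In particular, at most $K(2\sigma+b)$ vehicles are in excess of the critical densities at any time. On a fine mesh, a schedule that handles an early peak and a late peak separately comes close to handling both in succession.

**Step 4: (The Envelope)** A bound on each individual constraint requires some regularity of the data.

**Assumption III.1 (Lipschitz samples).** There are a *floor* scenario $\varpi^0$, with positive packets $a^0_j$ and labels $y^0_j$, and a constant $L>0$, such that

$$a_j^{(l)}=g^{(l)}(y^0_j)\,a_j^0\qquad\text{for all }j\text{ and }l,$$

where each $g^{(l)}:\mathbb R\to[1,\infty)$ is $L$-Lipschitz.

The floor itself may be irregular. The constant $L$ is independent of the mesh if, for example, the floor is constant, the demands and initial densities are Lipschitz, and their ratios to the floor agree at the entrance at time zero.

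**Theorem III.2 (Envelope principle).** Let Assumption III.1 hold. Put $\varpi^*=\max_l\varpi^{(l)}$ and $\eta=2L\Delta$. Then every $u\in\mathcal U_N$ satisfies $\Lambda(u,\varpi^*)\le1+\eta$. Consequently,

$$\mathcal U(\varpi^*)\ \subseteq\ \mathcal U_N\ \subseteq\ \mathcal U\big(\varpi^*/(1+\eta)\big).$$

The first inclusion is monotonicity, and the second is the content of the theorem. For given $L$, the number $\eta$ does not depend on $N$, $T$ or $\Gamma$.

**Remark III.1 (Coarse meshes).** We do not claim that $\eta$ is small on the meshes with 5 and 26 segments used in [1]. On such meshes, (P) may accept demands well beyond those accepted by the envelope design. For fixed Lipschitz data, this advantage disappears as the mesh is refined.

**Step 5: (Guarantee after Optimization)** The performance guarantee of [1] is proved for a schedule fixed in advance. The next result also covers schedules chosen from the data.

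**Theorem III.3 (Uniform congestion guarantee).** Let the samples be i.i.d. with law $\mathbb P$. Let Assumption III.1 hold almost surely, with deterministic $\varpi^0$ and $L$. Given $\alpha,\beta\in(0,1)$ and $\zeta>0$, suppose that

$$N\ge\frac2\alpha\Big(d+\ln\frac1\beta\Big),\qquad d=\big\lceil LA^0(T)/\zeta\big\rceil,$$

where $A^0(T)$ is the number of vehicles in the floor. Then, with probability at least $1-\beta$ over the samples,

$$\mathbb P\big\{\varpi\ \big|\ \Lambda(u,\varpi)\le1+\eta+\zeta\ \text{ for all }u\in\mathcal U_N\big\}\ge1-\alpha.$$

For finite $\Gamma$, a union bound over schedules needs no slack. However, it has $nT\ln|\Gamma|$ in place of $d$, which grows at least quadratically in $n$ under refinement.

## IV. The Price of a Common Schedule

We next quantify what is lost by sharing a schedule. The *test highway* has $n\ge25$ segments with $\bar\rho_e=3$ and $\bar f_e=3/2$. They are followed by a bottleneck with $\bar\rho_{n+1}=2c$ and $\bar f_{n+1}=c\le1$. We take $\delta=\mathrm{len}_e=w_e=\gamma=1$ and $\Gamma=[0,1]$. In these units $b=3$ and $\sigma\le3\sqrt{n+1}$, so that

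$$2\sigma+b\le7\sqrt n,\qquad\Delta\le5\sqrt n.\tag{6}$$

**Theorem IV.1 (Exact price).**

(i) On any highway, let $\Gamma$ be a closed interval. If each sample is served by some schedule, then one schedule serves all the scenarios $\varpi^{(l)}/N$.

(ii) On the test highway, let $c=1/N$, and fix an integer $1\le P\le n$. Let sample $l$ start from an empty road, with $\omega^{(l)}(t)=1$ if $\lfloor t/P\rfloor\equiv l\pmod N$ and $\omega^{(l)}(t)=0$ otherwise. Each sample alone can be served on every horizon. Let $\theta^\star$ be the supremum of those $\theta$ for which, on every horizon, one schedule serves all $\theta\varpi^{(l)}$. Then

$$\Big(1+\frac{NP}{3\sqrt n}\Big)^{-1}\le\theta^\star\le\frac1N+\frac{7\sqrt n}{P}.$$

Taking $P=n\to\infty$ shows that the factor $N$ in (i) is optimal. For fixed $N\ge2$, the theorem also identifies a threshold. Peaks of known timing can last $n$ slots. For peaks of unknown timing, $\theta^\star\to1$ when $P/\sqrt n\to0$, and $\theta^\star\to1/N$ when $P/\sqrt n\to\infty$.

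The term $7\sqrt n$ comes from the flow bound of Theorem III.1. For $N=2$ and $P=\lfloor\sqrt n\rfloor$ we have $\theta^\star\ge3/5$, so that bound cannot be improved to $o(\sigma)$ per cut. The envelope principle is sharp in the same sense.

**Proposition IV.1 (Optimal order of $\eta$).** For every $n\ge25$ and $\lambda\in(0,1/4]$, there are a test highway with $T=4n+1$, two samples satisfying Assumption III.1 with $\eta\le100\lambda$, and a time-invariant $u\in\mathcal U_2$ such that

$$\Lambda(u,\varpi^*)\ge1+\lambda/7\ge1+\eta/700.$$

With $\lambda=n^{-1/2}$, these samples have a fixed Lipschitz constant in the physical time $t/n$. The rate $n^{-1/2}$ is therefore attained under mesh refinement.

## V. A Computationally Efficient Algorithm

Theorem III.2 leaves a single scenario to be served. Let $c_e=\gamma\rho_e^c(\gamma)$, and consider the ordinary CTM under the highest limit. This is (1) with $\hat f_0=\omega$ and

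$$\hat f_e=\min\{\gamma\hat\rho_e,\ c_e,\ \bar f_{e+1},\ \hat s_{e+1}\},\tag{7}$$

where the last two terms are omitted for $e=n$. A simulation *passes* if $\omega(t)\le\min\{\bar f_1,\hat s_1(t)\}$ for all $t\in\mathcal T$. Define

$$c_*=\min_e\min\{c_e,\bar f_e\},\qquad\gamma_*=\min_e\frac{c_*}{\bar\rho_e-c_*/w_e}.$$

The number $\gamma_*\le\gamma$ is the lowest speed in a queue that discharges at rate $c_*$.

**Assumption V.1 (Continuous limits and uncongested start).** We have $[\gamma_*,\gamma]\subseteq\Gamma$. Moreover, $h_e(\gamma+w_e)\le1$ and $\rho_e^{(l)}(0)\le\rho^c_e(\gamma)$ for all $e$ and $l$.

**Algorithm 1** (Posting the speeds of the envelope)

1. Compute $\varpi^*$, set $\theta=1$, and simulate (7) on $\varpi^*$.
2. If this simulation does not pass, set $\theta=1+\eta$ and simulate (7) on $\varpi^*/\theta$.
3. If neither simulation passes, report infeasibility.
4. Otherwise return $\hat u_e(t)=\hat f_e(t)/\hat\rho_e(t)$ from the passing simulation, with $\hat u_e(t)=\gamma$ on empty segments.

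The algorithm takes $O(N(n+T)+nT)$ arithmetic operations. Its analysis uses the known monotonicity of the CTM in cumulative counts [15]. We must also check that simulated queues satisfy the critical-density constraint once their speeds are posted.

**Lemma V.1 (One scenario).** Let Assumption V.1 hold for a scenario $\varpi$, and let $\hat C$ be its counts under (7). Every schedule that serves $\varpi$ has $C\le\hat C$. Such a schedule exists if and only if the simulation passes. In that case, the simulated speeds lie in $[\gamma_*,\gamma]$ and serve $\varpi$.

**Theorem V.1 (Near-optimality on every sample).** Let Assumptions III.1 and V.1 hold. Put $E=\eta A^*(T)+(1+\eta)\sigma$, where $A^*(T)$ is the number of vehicles in the envelope.

(i) If Algorithm 1 reports infeasibility, then (P) is infeasible.

(ii) Otherwise $\Lambda(\hat u,\varpi^{(l)})\le\theta\le1+\eta$ for all $l$. Moreover, every $u\in\mathcal U_N$ satisfies

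$$C^{(l)}_e(t;u)\le C^{(l)}_e(t;\hat u)+E\qquad\text{for all }l\in\mathcal L,\ e\in\mathcal E,\ 0\le t\le T.$$

(iii) If $\theta=1$, then $\hat u$ is feasible for (P), and every $u\in\mathcal U_N$ satisfies

$$J(u)\le J(\hat u)+\frac{nE}{T\delta}+\frac{\epsilon\gamma}T.$$

Under refinement with fixed Lipschitz data, the counts are of order one and $E=O(n^{-1/2})$.

**Remark V.1 (Finite sets of limits).** Taking $\Gamma=[0,\gamma]$ shows that the infeasibility certificate and the bound on the counts apply to competitors with values in any finite subset of $[0,\gamma]$. The output $\hat u$ need not take values in that subset, and we prove no rounding result.

## VI. Random Ramp Flows

With ramps, the model of [1] replaces $f_{e-1}$ in (1), (2) and $\Lambda$ by $\kappa_e(t)f_{e-1}$, where

$$\kappa_e(t)=\frac{1-r^{\mathrm o}_{e-1}(t)}{1-r^{\mathrm{in}}_e(t)}>0$$

is determined by the off-ramp and on-ramp fractions. These factors are part of the scenario. They equal one except at $R$ fixed interior junctions.

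**Proposition VI.1 (Splicing with time-varying fractions).** Let all sampled factors lie in $[\kappa_-,\kappa_+]$, where $0<\kappa_-\le1\le\kappa_+$. Compute $b$ and $\sigma$ from $b_e=\kappa_-^{-R}\mathrm{len}_e\bar\rho_e$. Let $u\in\mathcal U_N$, and splice the packets with $K$ cuts. At each ramp junction, one can splice the sampled factors in time so that both bounds of Theorem III.1 hold with right-hand side

$$\kappa_+^R(R+1)K(2\sigma+b).$$

Each junction switches at most $K$ times, and the switching times depend only on $u$ and the cuts.

Now suppose that the factors are constant in time. Put $\pi_e=\kappa_1\cdots\kappa_e$, and redefine the initial packets as $a_{1-e}=\mathrm{len}_e\rho_e(0)/\pi_e$.

**Proposition VI.2 (Envelope with random constant fractions).** Suppose that a floor with positive packets satisfies $\pi_e^{(l)}a_j^{(l)}=g_e^{(l)}(y^0_j)\,\pi^0_ea_j^0$, where each $g_e^{(l)}\ge1$ is $L$-Lipschitz. Compute $\eta$ from $b_e=\mathrm{len}_e\bar\rho_e/\pi^0_e$. Then $\Lambda(u,\varpi)\le1+\eta$ for every $u\in\mathcal U_N$ and every scenario with constant factors such that

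$$\pi_ea_j\le\max_l\pi_e^{(l)}a_j^{(l)}\qquad\text{for all }e,j.$$

Under this hypothesis in place of Assumption III.1, Theorem III.3 holds with $(R+1)d$ in place of $d$ in the sample size.

## VII. Conclusions

On a fine mesh, an open-loop schedule gains almost nothing from the fact that Lipschitz samples peak at different times. Without ramps, the feasible set of (P) is that of the envelope up to an error of the optimal order $n^{-1/2}$. This gives a guarantee that survives optimization and, under Assumption V.1, a nearly optimal design by simulation. The factor $N$ in Theorem IV.1 is a limitation of open-loop schedules that no choice of solver or ambiguity set removes. We leave open an equally fast design for finite sets of limits, and a pointwise envelope principle for time-varying random ramp fractions.

## Appendix

### Proof of Lemma III.1

Let $M_i$ be the value of $C$ at the position of the walk after $i$ steps, held constant once the walk stops. By (4), $M$ is a martingale. It starts at $C_e(t)$ and ends at $A(Z_{e,t})$, which proves the first claim.

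Consider a step from $(e',t')$, and write $p=p_{e'}(t'-1)$. Its conditional variance is

$$p(1-p)\,x_{e'}(t'-1)^2\le p\,b_{e'}^2.$$

Here $p$ is the probability that the step leaves level $e'$. Each level is left at most once, so the expected sum of the conditional variances is at most $\sum_{e'}b_{e'}^2=\sigma^2$. ∎

### Proof of Lemma III.2

**Step 1: (Coalescing walks)** Start two walks at $(e,t)$ and $(e-1,t)$. Let them step independently until they occupy the same site, and together afterwards. Denote their martingales by $M$ and $M'$, and their endpoints by $Z$ and $Z'$. Both have stopped after $t$ steps.

A step lowers the segment index by zero or one, so the walks cannot cross without meeting. Also, $C_e(t)$ is nonincreasing in $e$ and nondecreasing in $t$. Hence $Z\le Z'$, and $D=M'-M$ is a nonnegative martingale with $D_0=x:=x_e(t)$. In particular, $W_{e,t}(j)=\Pr(Z<j\le Z')$.

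By convexity, $a_j|y_j-m|\le\int_{A(j-1)}^{A(j)}|z-m|\,dz$. Therefore

$$\sum_ja_jW_{e,t}(j)|y_j-m|\le\mathbb E\int_{M_t}^{M'_t}|z-m|\,dz.\tag{8}$$

**Step 2: (A supermartingale)** Define

$$F(y,y')=\int_y^{y'}|z-m|\,dz-\tfrac12(y'-y)^2.$$

The derivative $\partial_{y'}F=|y'-m|-(y'-y)$ is nonincreasing in $y'$. The derivative $\partial_yF=-|y-m|+(y'-y)$ is nonincreasing in $y$. Thus $F$ is concave in each argument separately.

Before the walks meet, their increments are conditionally independent and centered, so Jensen's inequality applies to one argument at a time. After they meet, $F=0$. Hence $F(M_i,M_i')$ is a supermartingale. It starts at zero, because $m$ is an endpoint of $[M_0,M_0']$. The right side of (8) is therefore at most $\frac12\mathbb ED_t^2$.

**Step 3: (Second moment of the gap)** Let $r=\sqrt2\sigma$, so that $r>x$. Let $\tau$ be the first step with $D_\tau\ge r$, or $\tau=t$ if there is none. Each step changes $D$ by at most $2b$, so $0\le D_\tau\le r+2b$. Since $\mathbb ED_\tau=x$,

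$$\mathbb ED_\tau^2\le(r+2b)x,\qquad\Pr(D_\tau\ge r)\le x/r.$$

The conditional variance of a step of $D$ is at most the sum of those of $M$ and $M'$. Applying Lemma III.1 from the two positions at step $\tau$ gives

$$\mathbb ED_t^2\le\mathbb ED_\tau^2+2\sigma^2\Pr(D_\tau\ge r)\le\Big(r+2b+\frac{2\sigma^2}r\Big)x=2\Delta x.$$

Together with Step 2, this proves the lemma. ∎

### Proof of Theorem III.1

**Step 1: (Assignment of blocks)** For the first bound, use the sites $v_i=(n-i,t)$, $0\le i\le n$. For the second, use $v_i=(e,i)$, $0\le i\le T$. The increments $\xi_i=C(v_{i+1})-C(v_i)$ are the occupancies $x_e(t)$ in the first case and the flows $q_e(t)$ in the second.

Write $Z_i=Z_{v_i}$. The probability $\Pr(Z_i\ge j)$ is the count generated by a unit packet $j$, so it is nondecreasing in $i$. The smallest median $\mu_i$ of $Z_i$ is thus nondecreasing too. Assign to the increment $\xi_i$ the block $k(i)$ defined by $j_{k(i)-1}\le\mu_i<j_{k(i)}$.

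For the splice we have $\xi_i=\sum_k\xi_{i,k}$, where

$$\xi_{i,k}=\sum_{j_{k-1}<j\le j_k}a_j^{(l_k)}\big[\Pr(Z_{i+1}\ge j)-\Pr(Z_i\ge j)\big].$$

Notice that $0\le\xi_{i,k}\le\xi_i^{(l_k)}\le b$. It therefore suffices to prove

$$\sum_i\sum_{k\ne k(i)}\xi_{i,k}\le K(2\sigma+b).\tag{9}$$

**Step 2: (Mass outside its block)** Fix $k$ and write $A=A^{(l_k)}$. The number $A(\mu_i)$ is a median of $A(Z_i)$. A median minimizes mean absolute deviation, so Lemma III.1 gives $\mathbb E|A(Z_i)-A(\mu_i)|\le\sigma$.

Let $i'$ be the last index with $k(i')<k$, if there is one. Then $\mu_{i'}<j_{k-1}$. Telescoping over $i<i'$ and bounding the last term by $b$, we obtain

$$\sum_{i\le i'}\xi_{i,k}\le b+\mathbb E\big(A(Z_{i'})-A(j_{k-1})\big)_+\le b+\sigma.$$

Let $i''$ be the first index with $k(i'')>k$, if there is one. Then $\mu_{i''}\ge j_k$, and

$$\sum_{i\ge i''}\xi_{i,k}\le\mathbb E\big(A(j_k)-A(Z_{i''})\big)_+\le\sigma.$$

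The first case is absent for $k=1$, and the second is absent for $k=K+1$. Summing over $k$ gives (9). We have used only that each sample satisfies (5). ∎

### Proof of Theorem III.2

Let $u\in\mathcal U_N$. By monotonicity, $u$ serves $\varpi^0$, so Lemma III.2 applies to the floor. Fix $e$ and $t$, and put $m=C^0_{e-1}(t)$.

Consider a scenario $\varpi$ with packets $g(y^0_j)a_j^0$, where $g\ge1$ is $L$-Lipschitz. Then

$$|x_e(t)-g(m)x^0_e(t)|\le L\sum_ja^0_jW_{e,t}(j)|y_j^0-m|\le L\Delta\,x_e^0(t).$$

For $e\ge2$, the lemma applies to segment $e-1$ with the same $m$, and gives

$$|f_{e-1}(t)-g(m)f^0_{e-1}(t)|\le L\Delta\,f^0_{e-1}(t).$$

This also holds for $e=1$, because $y^0_{t+1}-m=\delta\omega^0(t)/2$ and $\delta\omega^0(t)\le\delta w_1\bar\rho_1\le b$.

Each ratio in $\Lambda_{e,t}$ is a nonnegative combination of $x_e(t)$ and $f_{e-1}(t)$. Hence

$$\big|\Lambda_{e,t}(u,\varpi)-g(m)\Lambda_{e,t}(u,\varpi^0)\big|\le L\Delta\,\Lambda_{e,t}(u,\varpi^0)\le L\Delta.\tag{10}$$

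The envelope corresponds to $g^*=\max_lg^{(l)}$, which is $L$-Lipschitz. Choose $l$ with $g^{(l)}(m)=g^*(m)$. Applying (10) to both functions gives

$$\Lambda_{e,t}(u,\varpi^*)\le\Lambda_{e,t}(u,\varpi^{(l)})+2L\Delta\le1+\eta.$$

The inclusions follow from monotonicity and homogeneity. ∎

### Proof of Theorem III.3

We use the following result of Campi and Garatti [16, Theorem 1]. Consider the minimization of a linear function of $d$ variables under $N$ i.i.d. closed convex constraints. Suppose that every finite set of constraints yields a unique solution and a feasible set with nonempty interior. Then the probability that the solution has violation probability above $\alpha$ is at most $\sum_{i<d}\binom Ni\alpha^i(1-\alpha)^{N-i}$.

For each scenario, take $g$ to be the piecewise linear interpolant of the ratios $a_j/a^0_j$ at the labels $y^0_j$, extended by constants. Let $z_i=(i-\frac12)A^0(T)/d$ for $1\le i\le d$. Minimize $\sum_iv_i$ over $v\ge0$, subject to $v_i\ge g^{(l)}(z_i)$ for all $i$ and $l$. The unique solution is $v_i=g^*(z_i)$, and the cited result applies. Its bound is at most

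$$2^d(1-\alpha/2)^N\le\exp(d-\alpha N/2)\le\beta.$$

Suppose that a new scenario satisfies $g(z_i)\le g^*(z_i)$ for all $i$. Every label lies within $\zeta/(2L)$ of some $z_i$, so $\varpi\le\varpi^*+\zeta\varpi^0$. Theorem III.2 and subadditivity then give $\Lambda(u,\varpi)\le1+\eta+\zeta$ for all $u\in\mathcal U_N$. ∎

### Proof of Theorem IV.1

**Step 1: (Part (i))** We use the convexity underlying [4], [5]. The dynamics, the constraints (2), and the inequalities $(\min\Gamma)\rho_e\le f_e\le(\max\Gamma)\rho_e$ are linear in $(\rho,f)$. Average the $N$ individually feasible trajectories and set $u=f/\rho$, with any admissible limit where $\rho=0$. This schedule serves the mean scenario, which dominates each $\varpi^{(l)}/N$.

**Step 2: (A constant schedule)** In all constructions we give the bottleneck the limit $1$. Its density then equals its previous inflow. Its constraints thus hold whenever its initial density and its inflows are at most $c$. On the other segments, (2) holds whenever densities are at most $2$ and flows are at most $1$.

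Let $u^\circ$ use the limit $1/2$ on the first $n$ segments. If $\omega\le1$ and $\rho_e(0)=2v\le2$ for $e\le n$, then these bounds hold by induction, and

$$f_n(t)=v+\sum_{t'=0}^tB(t-t')\big(\omega(t')-v\big).$$

Here $B(r)=\binom{r-1}{n-1}2^{-r}$ for $r\ge n$, and $B(r)=0$ otherwise. This is the law of a sum of $n$ independent geometric variables, with mean and variance $2n$. It is unimodal, and

$$\max B=\binom{2n-2}{n-1}2^{-(2n-1)}\le\frac1{2\sqrt{\pi(n-1)}}\le\frac1{3\sqrt n}.$$

The level sets of $B$ are intervals. Integrating over the levels gives, for every sequence $\phi$,

$$\Big|\sum_{t'=0}^tB(t-t')\phi(t')\Big|\le\frac1{3\sqrt n}\sup_{I\text{ interval}}\Big|\sum_{t'\in I}\phi(t')\Big|.\tag{11}$$

The interval sums of $\omega^{(l)}-1/N$ are at most $P$ in absolute value. So the scenario $\theta\varpi^{(l)}$ has $f_n\le\theta\big(1/N+P/(3\sqrt n)\big)$ under $u^\circ$. This proves the lower bound on $\theta^\star$.

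**Step 3: (Each sample alone)** Let $\omega=\omega^{(l)}$, extended by zero to negative times. Put $\bar\omega(t)=\frac1N\sum_{i=0}^{N-1}\omega(t-iP)\le1/N$. For $0\le e\le n$, prescribe

$$f_e(t)=\Big(1-\frac en\Big)\omega(t-e)+\frac en\,\bar\omega(t-e)\in[0,1].$$

By (1), for $1\le e\le n$,

$$\rho_e(t)=f_e(t)+\frac1n\sum_{t'\le t-e}\big(\omega(t')-\bar\omega(t')\big).$$

The last sum is an average of sums of $\omega$ over windows shorter than $NP$, so it lies in $[0,P]$. Hence $f_e\le\rho_e\le2$, and limits in $[0,1]$ realize these flows. Since $f_n\le1/N$, the sample is served.

**Step 4: (Upper bound)** Suppose that $u$ serves all $\theta\varpi^{(l)}$. Their sum has constant demand $\theta$, and it is a splice of them with at most $T/P$ cuts. At time $T-1$, it has at most $3nN$ vehicles in the first $n$ segments. Conservation of vehicles, Theorem III.1 and (6) give

$$\theta(T-1)\le3nN+\frac TN+\frac{7\sqrt n\,T}P.$$

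Dividing by $T$ and letting $T\to\infty$ completes the proof. ∎

### Proof of Proposition IV.1

Put $\nu=5/\sqrt n\le1$, $v=(1+\lambda)/2$ and $c=v+\lambda/8\le21/32$. Both samples start with density $2v$ on the first $n$ segments and $v$ on the bottleneck. Their demands are

$$\omega^\pm(t)=v\pm\frac\lambda2\sin\nu t.$$

Take as floor the scenario obtained with $\lambda=0$. Its demand packets have labels $1/2$ apart, so $L=2\lambda\nu$ is admissible. By (6), $\eta\le100\lambda$.

Interval sums of $\sin\nu t$ are at most $1/\sin(\nu/2)\le\pi/\nu$ in absolute value. By (11), both samples have $f_n\le v+\lambda\pi/30<c$ under $u^\circ$. Hence $u^\circ\in\mathcal U_2$.

The envelope satisfies

$$\omega^*(t)-v=\frac\lambda2|\sin\nu t|\ge\frac\lambda4(1-\cos2\nu t).$$

Chebyshev's inequality gives $\sum_{r\le4n}B(r)\ge1-1/(2n)\ge0.98$. Interval sums of $\cos2\nu t$ are at most $\pi/(2\nu)$ in absolute value. Using (11) again,

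$$f^*_n(4n)\ge v+\frac\lambda4\Big(0.98-\frac\pi{30}\Big)\ge c+\frac{3\lambda}{32}\ge c\Big(1+\frac\lambda7\Big).\qquad∎$$

### Proof of Lemma V.1

**Step 1: (Comparison)** In terms of counts, (7) says that $\hat C_e(t+1)$ is the minimum of the following quantities at time $t$:

$$(1-h_e\gamma)\hat C_e+h_e\gamma\hat C_{e-1},\qquad\hat C_e+\delta c_e,\qquad\hat C_e+\delta\bar f_{e+1},$$

$$(1-h_{e+1}w_{e+1})\hat C_e+h_{e+1}w_{e+1}(\hat C_{e+1}+b_{e+1}).$$

The last two are omitted for $e=n$. Each quantity is nondecreasing in the counts. In particular, $\hat C$ is nondecreasing in the scenario.

A schedule that serves $\varpi$ has $f_e\le\min\{\gamma\rho_e,s_e\}\le c_e$, and $f_e\le\min\{\bar f_{e+1},s_{e+1}\}$ for $e<n$. Its counts therefore satisfy the same recursion with an inequality, and $C\le\hat C$ by induction. Since $C_0=\hat C_0$, we get $\hat s_1\ge s_1$, so the simulation passes.

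**Step 2: (An invariant)** Conversely, suppose that the simulation passes. Then $\hat f_{e-1}\le\hat s_e$ for every $e$. We claim that

$$\hat s_e\ge\max\{\hat f_e,c_*\}\qquad\text{for all }e\tag{12}$$

at all times. This holds initially, since $\hat\rho_e(0)\le\rho^c_e(\gamma)$ means $\hat s_e(0)\ge c_e$. Assume (12) at one time, and mark the next time by $+$.

If $\hat f_e=\gamma\hat\rho_e$, then $\hat\rho_e\le\rho_e^c(\gamma)$, and

$$\hat\rho_e^+\le\big(1-h_e(\gamma+w_e)\big)\hat\rho_e+h_ew_e\bar\rho_e\le\rho^c_e(\gamma).$$

Hence $\hat s_e^+\ge c_e$, which gives (12).

Otherwise $\hat f_e\ge c_*$, and

$$\hat s_e^+\ge(1-h_ew_e)\hat s_e+h_ew_e\hat f_e\ge\hat f_e.$$

It remains to show $\hat f^+_e\le\hat f_e$. This is immediate if $\hat f_e$ equals $c_e$ or $\bar f_{e+1}$. If $\hat f_e=\hat s_{e+1}$, then (12) gives $\hat f_{e+1}\le\hat f_e$. Consequently $\hat f_e^+\le\hat s^+_{e+1}\le\hat s_{e+1}=\hat f_e$. This proves (12).

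**Step 3: (Posted speeds)** The simulated speeds reproduce the simulation in (1), and they satisfy (2) by (12). Each speed is either $\gamma$, or a flow of at least $c_*$ divided by a density of at most $\bar\rho_e-c_*/w_e$. It therefore lies in $[\gamma_*,\gamma]$. ∎

### Proof of Theorem V.1

By Theorem III.2, every $u\in\mathcal U_N$ serves $\varpi^*/(1+\eta)$. Lemma V.1 then gives (i). The same lemma shows that $\hat u$ serves $\varpi^*/\theta$, so $\Lambda(\hat u,\varpi^{(l)})\le\theta$.

Write $C^*(u)$ for the counts of the envelope under $u\in\mathcal U_N$. By linearity, Lemma V.1 and the monotonicity of $\hat C$,

$$C^*(u)\le(1+\eta)\,\hat C\Big(\frac{\varpi^*}{1+\eta}\Big)\le(1+\eta)\,\hat C\Big(\frac{\varpi^*}\theta\Big)=\frac{1+\eta}\theta\,C^*(\hat u)\le C^*(\hat u)+\eta A^*(T).\tag{13}$$

Fix $l$, and let $\Psi$ be piecewise linear with $\Psi(A^*(j))=A^{(l)}(j)$. Its slopes lie in $[0,1]$, so $\Psi(y)-y/2$ is $\frac12$-Lipschitz.

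Under either $u$ or $\hat u$, the scenario $\varpi^*/(1+\eta)$ is served. By Lemma III.1, $Y=A^*(Z_{e,t})$ has standard deviation at most $(1+\eta)\sigma$. For both schedules we therefore have

$$\big|C^{(l)}_e(t)-\Psi(C^*_e(t))\big|=\big|\mathbb E\Psi(Y)-\Psi(\mathbb EY)\big|\le\tfrac12(1+\eta)\sigma.$$

Since $\Psi$ is nondecreasing and 1-Lipschitz, this and (13) give (ii).

Finally, $H=\frac1{T\delta}\sum_e\big(C_e(T)-C_e(0)\big)$. Part (iii) follows from (ii) and (3). ∎

### Proof of Proposition VI.1

Expand the linear dynamics over vehicle paths. A path starts in a packet $j$ and, while in segment $e$, advances in slot $t$ with probability $p_e(t)$. Its *mass* is $a_j$ times its probability. Its contribution to $x_e(t)$, if it is in $e$ at time $t$, is its mass times the product of the ramp factors met before that time. It contributes the same amount to $q_e(t)$ if it leaves $e$ in slot $t$.

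These products lie in $[\kappa_-^R,\kappa_+^R]$, and dropping them gives the model without ramps. In that model each sample thus satisfies (5) with the stated $b_e$, so (9) holds for the masses.

At a ramp junction after segment $e$, use in slot $t$ the factor of sample $l_k$, where $k$ is the block assigned to $q_e(t)$ in the proof of Theorem III.1. This block is nondecreasing in $t$ and depends only on $u$ and the cuts. Call a path *bad* if it crosses some ramp junction in a slot assigned to a block other than its own. By (9), bad paths have total mass at most $RK(2\sigma+b)$.

Consider a term of either sum in Theorem III.1, with assigned block $k$. The paths from block $k$ that are not bad contribute exactly as they do in sample $l_k$. Each path appears in at most one term of the sum. So all remaining contributions have total mass at most $(R+1)K(2\sigma+b)$, and their factors are at most $\kappa_+^R$. ∎

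### Proof of Proposition VI.2

Let $(\tilde\rho,\tilde f)$ be the trajectory without ramps generated by the packets $a_j$. Then $\rho_e=\pi_e\tilde\rho_e$ and $\kappa_ef_{e-1}=\pi_e\tilde f_{e-1}$.

Consider the highway without ramps that has parameters $\bar\rho_i/\pi_i^0$ and $\bar f_i/\pi^0_i$. The quantity $\Lambda_{e,t}(u,\varpi)$ equals the corresponding quantity on this highway for the packets $(\pi_e/\pi_e^0)a_j$. Since $g_e^{(l)}\ge1$ for every $e$, the floor is served there. Hence (10) applies at segment $e$ to each $g_e^{(l)}$ and to $\max_lg^{(l)}_e$. The argument following (10), together with monotonicity, gives the first claim.

The profile $g_e$ changes with $e$ only at ramp junctions, so each scenario has at most $R+1$ distinct profiles. The proof of Theorem III.3 applies with $d$ variables for each of them. ∎
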